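# Lower Bounds and Matching Algorithms for Robust Linear Regression with Partially Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with covariates drawn from $\mathcal N(0,\Sigma)$ on $\mathbb R^d$ and noise level $\sigma$, when an $\varepsilon$-fraction of the samples is corrupted. Diakonikolas, Kong and Stewart showed that if $\Sigma$ is known, error $\tilde O(\varepsilon\sigma)$ is efficiently achievable from about $d$ samples. If $\Sigma$ is unknown, efficient Statistical Query (SQ) algorithms need about $d^2$ samples to beat $\sqrt\varepsilon\,\sigma$. We determine how much of $\Sigma$ must be known.

- Given **any** $m\ge d^{2-o(1)}$ exact linear measurements of $\Sigma$, efficient SQ algorithms with $d^{2-\Omega(1)}$ samples incur error $\Omega(\sigma\min\{\varepsilon d/\sqrt m,\sqrt\varepsilon\})$. So for fixed $\varepsilon$, the quadratic barrier survives $\varepsilon d^2$ measurements. For well-chosen measurements, a polynomial-time algorithm matches the bound with $O(d/\varepsilon^2)$ samples.
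- For **every** pattern of known entries, we characterize the error achievable with $d^{2-\Omega(1)}$ samples. It is $\sigma\min\{\varepsilon\sqrt\theta,\sqrt\varepsilon\}$, where $\theta$ is a Lovász theta number of the pattern with one added entrywise constraint. For block patterns it is the classical theta number.

The upper and lower bounds on the error agree up to a factor $O(\sqrt{\log(1/\varepsilon)})$.

## 1 Introduction

### 1.1 Background and Problem Definition

The cost of outlier-robust regression depends sharply on whether the covariance of the covariates is known. Diakonikolas, Kong and Stewart [DKS19] gave an efficient algorithm with error $O(\sigma\varepsilon\log(1/\varepsilon))$. It uses $\tilde O(d/\varepsilon^2)$ samples when $\Sigma$ is known and $\tilde O(d^2/\varepsilon^2)$ samples otherwise. They also proved that, for unknown $\Sigma$, efficient SQ algorithms need nearly $d^2$ samples even for error $o(\sigma\sqrt\varepsilon)$. This gap is computational: an inefficient estimator attains error $O(\sigma\varepsilon)$ from $O(d/\varepsilon^2)$ samples [Gao20].

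Knowing $\Sigma$ means knowing about $d^2/2$ numbers. A learner may have only some of them, such as the covariances of features that were measured together in an earlier study. We ask how far the known-covariance assumption can be weakened before the quadratic barrier appears.

A clean sample is a pair $(X,y)$ with $X\sim\mathcal N(0,\Sigma)$ and $y=\beta\cdot X+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. We assume $\frac12I\preceq\Sigma\preceq2I$. Both $\beta$ and $\sigma>0$ are unknown, and the error of an estimate is $\|\widehat\beta-\beta\|_2$.

Our algorithms handle *$\varepsilon$-corrupted* data, in which an adversary inspects $n$ clean samples and replaces up to $\varepsilon n$ of them. Our lower bounds hold already in Huber's model, where the data follow $(1-\varepsilon)Q+\varepsilon N$ for the clean law $Q$ and an arbitrary law $N$.

**Definition 1.1 (Partially known covariance).** Symmetric matrices $A_1,\dots,A_m$ are fixed before the instance is chosen. The learner receives the exact *measurements* $\langle A_i,\Sigma\rangle$. These determine $\Sigma$ up to the space of symmetric matrices
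$$L=\{T:\langle A_i,T\rangle=0\text{ for all }i\}.$$
A graph $G$ on $[d]$ defines a *pattern*, in which every entry of $\Sigma$ is revealed except those indexed by edges of $G$. Then $L=L_G$ consists of the symmetric matrices supported on the edges.

### 1.2 Our Results and Techniques

Our bounds involve the quantities
$$\bar\vartheta(L)=\sup\{\lambda_{\max}(I+T):T\in L,\ I+T\succeq0\},$$
$$\bar\vartheta_B(G)=\max\{\lambda_{\max}(I+T):T\in L_G,\ I+T\succeq0,\ |T_{ij}|\le B/d\}.$$
The number $\bar\vartheta(G):=\bar\vartheta(L_G)=\bar\vartheta_d(G)$ is the Lovász number of the complement of $G$ [Lov79]. It lies between the clique number and the chromatic number of $G$. Its extension to subspaces is due to Duan, Severini and Winter [DSW13]. Write
$$\mathrm{err}(\theta)=\min\{\varepsilon\sqrt\theta,\ \sqrt\varepsilon\}.$$

#### 1.2.1 Robust Learning Algorithms

We first state the algorithms, which show that our lower bounds are tight. They assume that $\varepsilon$ is below an absolute constant, run in polynomial time, and succeed with probability $9/10$.

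**Theorem 1.2 (Linear sample size).** *For every $L$, there is an algorithm that uses $O(d/\varepsilon^2)$ $\varepsilon$-corrupted samples and has error $O\big(\sigma\,\mathrm{err}(\bar\vartheta(L))\sqrt{\log(1/\varepsilon)}\big)$.*

**Theorem 1.3 (Subquadratic sample size).** *For every pattern $G$ and $1\le B\le d$, there is an algorithm that uses $\tilde O(d^2/(B\varepsilon^3))$ $\varepsilon$-corrupted samples and has error $O\big(\sigma\,\mathrm{err}(\bar\vartheta_B(G))\sqrt{\log(1/\varepsilon)}\big)$.*

**Intuition behind the algorithms.** Corruptions can raise the empirical variance in a direction by a lot, but can lower it only by $\tilde O(\varepsilon)$. If the data are reweighted to respect the measurements, the covariance error is therefore a matrix in $L$ with smallest eigenvalue at least $-\tilde O(\varepsilon)$. The theta number measures how large the top eigenvalue of such a matrix can be. For Theorem 1.3, semidefinite duality tells us which further entries are worth estimating.

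#### 1.2.2 Statistical Query Lower Bounds

An SQ algorithm [Kea98] accesses the data distribution through queries $f$ with values in $[0,1]$. The oracle $\mathrm{VSTAT}(n)$ of [FGR+17] models $n$ samples. It returns $p=\mathbf Ef$ up to an error of $\max\{1/n,\sqrt{p(1-p)/n}\}$.

**Definition 1.4.** Error $\rho$ is *$c$-hard for $L$* if the following holds in Huber's model. No algorithm that receives the measurements and makes at most $2^{d^c}$ queries to $\mathrm{VSTAT}(d^{2-11c})$ has error at most $\rho\sigma$ with probability $2/3$ on every instance.

The next two theorems are our main results. They hold for every fixed $0<c\le1/12$, all $d\ge d_0(c)$ and all $0<\varepsilon<1/2$. The implied constants are absolute.

**Theorem 1.5 (Arbitrary measurements).** *Let $d^{2-2c}\le m\le d^2$. For every $L$ defined by at most $m$ measurements, error $\Omega(\min\{\varepsilon d/\sqrt m,\sqrt\varepsilon\})$ is $c$-hard.*

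**Theorem 1.6 (Arbitrary patterns).** *For every graph $G$, error $\Omega(\mathrm{err}(\bar\vartheta_{d^c}(G)))$ is $c$-hard for $L_G$.*

Theorem 1.5 is tight. Revealing diagonal blocks of size $\lfloor m/d\rfloor$ takes at most $m$ measurements and leaves a graph of chromatic number $O(d^2/m)$, so Theorem 1.2 applies. In particular, the known-covariance guarantee of [DKS19] cannot be retained by efficient SQ algorithms with $o(d^2/\log^2(1/\varepsilon))$ measurements, for small fixed $\varepsilon$.

Theorem 1.6 is tight pattern by pattern.

**Corollary 1.7.**

1. *(Characterization.) Fix a small $\varepsilon$ and a sequence of patterns $G_d$. Let $\theta^*=\inf_{c>0}\limsup_d\bar\vartheta_{d^c}(G_d)$. For some $\gamma>0$, polynomial time and $d^{2-\gamma}$ samples give error $O(\sigma\,\mathrm{err}(\theta^*)\sqrt{\log(1/\varepsilon)})$ for all large $d$. For every $\gamma>0$, polynomially many queries to $\mathrm{VSTAT}(d^{2-\gamma})$ leave error $\Omega(\sigma\,\mathrm{err}(\theta^*))$ for infinitely many $d$.*
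2. *(Block patterns.) Split the features into $k\le d^c$ equal groups. Hide the cross-covariance of two groups exactly when they are adjacent in a graph $G_0$ on $[k]$. Then error $\Omega(\mathrm{err}(\bar\vartheta(G_0)))$ is $c$-hard, and Theorem 1.2 matches this up to $O(\sqrt{\log(1/\varepsilon)})$.*
3. *(Random patterns.) Hide each off-diagonal entry independently with probability $q\ge d^{-c/2}$. With probability $1-o(1)$, error $\Omega(\sqrt\varepsilon)$ is $c$-hard for all $\varepsilon\ge d^{-c/2}$.*

Thus knowing 1% of the entries, arranged in diagonal blocks, gives error $\tilde O(\varepsilon\sigma)$ from linearly many samples. Knowing a random 99% leaves the $\sqrt\varepsilon$ barrier intact.

Two simpler approaches would be to embed the instance of [DKS19] in a clique of $G_0$, or to clean each color class of $G_0$ separately. Neither gives the right answer. A random $G_0$ has clique number $\Theta(\log k)$ and chromatic number $\Theta(k/\log k)$, while $\bar\vartheta(G_0)=\Theta(\sqrt k)$ [Juh82].

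Our results identify the errors for which the sample exponent is 2. We do not determine the optimal exponent in general when it is smaller than 2.

**Intuition behind the lower bounds.** We take $\Sigma=I-\kappa T$ with $T\in L$, so the measurements are those of the identity. If $I+T\succeq vv^T$, then outliers can restore the first three moments of $X$ given $y$ while concealing a correlation between $y$ and $v\cdot X$. The matrix $T$ may have full rank, so the usual hidden-direction lower bounds do not apply. We show that it suffices for $v$ to be linear, and $T$ quadratic, in one random vector. For patterns, random sign flips give such a family. For arbitrary measurements, we rescale them to be evenly spread and project a random rank-one matrix off their span.

### 1.3 Comparison to Prior Work

The closest results are the SQ bound of [DKS19] and its extension to large condition numbers by Adil, Błasiok, Chen and Sridharan [ABCS26]. Our bounds go beyond them in two ways.

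1. Their covariances are rank-one perturbations of $I$, which $O(d)$ generic measurements identify. Theorem 1.5 gives the $\sqrt\varepsilon$ barrier against $\varepsilon d^2$ arbitrary measurements.
2. Their sample bounds lose a factor $e^{O(1/\varepsilon)}$ and are informative only for $\varepsilon=\Omega(1/\log d)$. Ours gives the barrier for all $\varepsilon\ge d^{-2c}$.

Low-degree lower bounds with polynomial dependence on $\varepsilon$, without side information, appear in [DHPT25, ABCS26]. Statistical rates for robustly estimating structured covariances are studied in [CGR18, OJN26]. We know of no earlier computational lower bound for robust regression with partially known covariance.

We borrow several techniques. Moment matching for SQ bounds comes from [DKS17]. Matching moments conditionally on $y$, with a contamination rate that depends on $y$, comes from [DKS19]. Analyzing a fixed query against a random hidden parameter, with no $\chi^2$ bound, follows [DKRS23]. Our rescaling is a regularized analogue of Forster's transform [For02]. Iterating a linear matrix inequality to bound a matrix chaos is a known method; see [BLNvH25].

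On the algorithmic side, reweighting by convex programming is from [DKK+16, CDG19]. Cleaning the covariates before minimizing a robust loss is from [PJL25]. We claim no novelty for Theorem 1.2 when $\Sigma$ is fully known or fully unknown.

### 1.4 Structure of this Paper

Section 2 presents the algorithms and Section 3 the lower bounds. The appendices prove the supporting propositions and lemmas.

## 2 Robust Algorithms for Partially Known Covariance

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\circ$ for the entrywise product. The principal submatrix of $M$ on a set $U$ is $M_U$.

Let $\eta=C\varepsilon\log(1/\varepsilon)$ for a large absolute constant $C$. Let $\mathcal K_0$ be the set of $\Sigma'\in\Sigma+L$ with $\frac12I\preceq\Sigma'\preceq2I$. The learner knows this set. We ignore numerical precision when solving convex programs.

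### 2.2 Basic Algorithm

> **Algorithm 1.** Input: corrupted samples $(x_i,y_i)_{i\le n}$ and a convex set $\mathcal K$.
>
> 1. Find $\Sigma'\in\mathcal K$ and $w\in[0,1]^n$ with $\sum_iw_i\ge(1-\varepsilon)n$ and $\frac1n\sum_iw_ix_ix_i^T\preceq\Sigma'+\eta I$.
> 2. Return a minimizer $\widehat\beta$ of $b\mapsto\sum_iw_i|y_i-b\cdot x_i|$.

**Proposition 2.1.** *Fix $\delta\in[\eta,2]$, and let $n$ be at least a large multiple of $d/\varepsilon^2$. With probability $0.98$, the following hold for all $\mathcal K\ni\Sigma$.*

*(i) Step 1 is feasible, and every solution satisfies $\Sigma'\succeq\Sigma-2\eta I$.*

*(ii) If the solution satisfies $\Sigma'\preceq\Sigma+\delta I$, then $\|\widehat\beta-\beta\|\le25\sigma\sqrt{\varepsilon\delta}$.*

The proof is in Appendix A.

*Proof of Theorem 1.2.* Run Algorithm 1 on $\mathcal K_0$. The matrix $T=(\Sigma'-\Sigma)/(2\eta)$ lies in $L$, and $I+T\succeq0$ by (i). Hence (ii) applies with $\delta=\min\{2\eta\bar\vartheta(L),2\}$. ∎

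### 2.3 Main Algorithm: Estimating the Entries that Matter

The next lemma, proved in Appendix B, selects the entries to estimate.

**Lemma 2.2.** *Given $G$ and $B$, one can compute in polynomial time a symmetric $W\in[0,1]^{d\times d}$, with zero diagonal and $\sum_{i,j}W_{ij}\le d^2/B$, that has the following property. For all $\gamma\ge0$ and $T\in L_G$ with $T\succeq-\gamma I$,*
$$\lambda_{\max}(T)\le2\bar\vartheta_B(G)\,\big(\gamma+\|W\circ T\|_F\big).$$

We also use three known estimators.

**Fact 2.3.** *Given $n$ $\varepsilon$-corrupted samples from a distribution on $\mathbb R^D$ with covariance $M$, the following can be done in polynomial time.*

*(a) [DKK+16, DKK+17] For $\mathcal N(0,M)$ with $\frac12I\preceq M\preceq2I$, estimate $M$ to Frobenius error $O(\eta)$ with probability $1-\tau$, provided $n\ge(D^2/\varepsilon^2)\,\mathrm{polylog}(D/\varepsilon\tau)$.*

*(b) [DKP20, Proposition 1.5] Estimate the mean to error $O\big(\sqrt{\mathrm{tr}(M)\log(2D)/n}+\sqrt{\varepsilon\|M\|}\big)$ with probability $0.99$.*

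*(c) [DKP20, Theorems 1.3 and 1.8] Suppose that every centered one-dimensional marginal $p$ has $\|p\|_{L^k}\le k\|p\|_{L^2}$ for all $k\ge4$, and that $n\ge D\log(2D)/\varepsilon^2$. Given $M_1$ with $(1-O(\eta))M\preceq M_1\preceq(1+O(\eta))M$, estimate the mean to error $O(\eta\sqrt{\|M\|})$ with probability $0.99$.*

Part (c) is stated in [DKP20] for $M_1=M=I$; take $k=\lceil\log(1/\varepsilon)\rceil$ there. That algorithm needs only a stability condition: large subsets of the retained clean samples have mean error $O(\eta)$ and covariance error $O(\eta^2/\varepsilon)$. Whitening by $M_1$ in place of $M$ preserves this condition, because $\eta\le\eta^2/\varepsilon$. This is so even when $M_1$ depends on the data.

> **Algorithm 2.**
>
> 1. Compute $W$. Call $(i,j)$ *heavy* if $W_{ij}\ge\sqrt\varepsilon$, and *light* otherwise. Set $N(i)=\{j:(i,j)\text{ is heavy}\}$, $s=d/\sqrt{B\varepsilon}$ and $H=\{i:|N(i)|>s\}$.
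> 2. Use Fact 2.3(a) to estimate $\Sigma_H$, and $\Sigma_{N(i)}$ for each $i\notin H$. Let $\mathcal K_1$ consist of the matrices in $\mathcal K_0$ that agree with these estimates within the guaranteed error.
> 3. Run Step 1 of Algorithm 1 on $\mathcal K_1$, obtaining $\Sigma_1$.
> 4. Consider the pairs $i<j$ outside $H$. Estimate the mean of $(W_{ij}X_iX_j)_{\text{light}}$ by Fact 2.3(b). Estimate the mean of $(X_iX_j)_{\text{heavy}}$ by Fact 2.3(c), taking for $M_1$ its covariance under $\mathcal N(0,\Sigma_1)$.
> 5. Let $\mathcal K_2$ consist of the matrices in $\mathcal K_1$ that agree with these two estimates within the guaranteed error. Return the output of Algorithm 1 on $\mathcal K_2$.

*Proof of Theorem 1.3.* There are at most $s^2$ heavy ordered pairs, so $|H|\le s$. Thus $n=\tilde O(s^2/\varepsilon^2)$ samples suffice for Step 2, with $\tau=0.01/(d+1)$. On success, $\Sigma\in\mathcal K_1$, and every member of $\mathcal K_1$ is within $O(\eta)$ of $\Sigma$ on each estimated block.

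Recall that $\mathrm{Var}(X^TAX)=2\,\mathrm{tr}(A\Sigma A\Sigma)=\Theta(\|A\|_F^2)$ for symmetric $A$. The covariance of the light vector therefore has norm $O(\varepsilon)$ and trace $O(d^2/B)$. Its mean is estimated to error $O(\varepsilon)$.

The heavy vector has dimension at most $s^2$, and it meets the moment condition of Fact 2.3(c) by Gaussian hypercontractivity. To check $M_1$, let $A$ be symmetric and supported on heavy pairs outside $H$. Put $R=\Sigma_1-\Sigma+2\eta I$, which is positive semidefinite by Proposition 2.1(i). Then
$$\begin{aligned}\big|\mathrm{tr}(A\Sigma_1A\Sigma_1)-\mathrm{tr}(A\Sigma A\Sigma)\big|&=\big|\mathrm{tr}\big(A(R-2\eta I)A(\Sigma_1+\Sigma)\big)\big|\\&\le4\,\mathrm{tr}(ARA)+8\eta\|A\|_F^2.\end{aligned}$$
For $i\notin H$, column $i$ of $A$ is supported on $N(i)$, and $\|R_{N(i)}\|=O(\eta)$. The other columns vanish. So $\mathrm{tr}(ARA)=O(\eta)\|A\|_F^2$, and Fact 2.3(c) applies with error $O(\eta)$.

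It follows that $\Sigma\in\mathcal K_2$. Let $\Sigma'$ be the matrix found in Step 5 and let $T=\Sigma'-\Sigma$. Then $T\in L_G$, $T\succeq-2\eta I$ and $\|T_H\|=O(\eta)$.

Let $T'$ be $T$ with the rows and columns in $H$ set to zero. Then $T'\succeq-2\eta I$ and $\|W\circ T'\|_F=O(\eta)$, so Lemma 2.2 gives $\lambda_{\max}(T')=O(\eta\bar\vartheta_B(G))$. The norm of the positive semidefinite matrix $T+2\eta I$ is at most the sum of the norms of its diagonal blocks on $H$ and its complement. Hence $\lambda_{\max}(T)=O(\eta\bar\vartheta_B(G))$. Since also $T\preceq2I$, Proposition 2.1(ii) finishes the proof. ∎

## 3 Statistical Query Lower Bounds

Both lower bounds follow from one criterion, proved in Appendix C. Throughout, $K=d^c$.

**Proposition 3.1.** *Let $u=g/\sqrt d$, where $g$ is either a standard Gaussian vector or a uniform sign vector. Let $\mathcal T$ be a linear map from symmetric matrices to $L$ with $\|\mathcal T(M)\|_F\le K^2\|M\|_F$. Let $V$ be a $d\times d$ matrix with $\|V\|\le K$, and let $\theta\ge1$. Put $T_u=\mathcal T(uu^T)$ and $v_u=Vu$, and call $u$ good if*
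$$\|u\|^2\le2,\qquad\|v_u\|^2\ge\theta,\qquad v_uv_u^T\preceq I+T_u\preceq8\theta I.$$
*If $u$ is good with probability at least $1/2$, then error $\mathrm{err}(\theta)/60$ is $c$-hard for $L$.*

Taking sign vectors, $\mathcal T=0$ and $V=I$ shows that error $\varepsilon/60$ is always $c$-hard. We may therefore assume below that $\theta$ exceeds any given absolute constant.

### 3.1 Arbitrary Patterns

*Proof of Theorem 1.6.* Let $T$ attain $\theta=\bar\vartheta_K(G)\ge3$, and let $z$ be a unit top eigenvector. Each row of $T$ has norm at most $K/\sqrt d$. Since $Tz=(\theta-1)z$, we get $|z_i|\le K/((\theta-1)\sqrt d)$. Let $g$ be a sign vector, and set
$$\mathcal T(M)=d\,T\circ M,\qquad V=\sqrt{\theta d}\,\mathrm{diag}(z).$$
The map $\mathcal T$ takes values in $L_G$ and has norm at most $K$. Also $\|V\|\le K\sqrt\theta/(\theta-1)\le K$.

With $D=\mathrm{diag}(g)$, we have $T_u=DTD$ and $v_u=\sqrt\theta Dz$. Every $u$ is good, because $\theta zz^T\preceq I+T\preceq\theta I$. Apply Proposition 3.1. ∎

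*Proof of Corollary 1.7.* Part 1 follows from Theorem 1.3 with $B$ a small power of $d$, and from Theorem 1.6 with $c=\min\{\gamma/11,1/12\}$.

For part 2, let $T_0$ be optimal for $\bar\vartheta(G_0)$, and let $J$ be the all-ones matrix of size $d/k$. The entries of $T_0$ lie in $[-1,1]$, so $T_0\otimes(kJ/d)$ shows that $\bar\vartheta_K(G)\ge\bar\vartheta(G_0)$. Conversely, let $T$ be feasible for $\bar\vartheta(G)$. Write its top eigenvector in blocks as $(a_iz_i)_{i\le k}$ with unit vectors $z_i$. The matrix $(z_i^TT_{ij}z_j)_{i,j\le k}$, formed from the blocks of $T$, is feasible for $G_0$ and has the same top eigenvalue. So $\bar\vartheta_K(G)=\bar\vartheta(G)=\bar\vartheta(G_0)$.

For part 3, the adjacency matrix satisfies $\|A-q\mathbf1\mathbf1^T\|=O(\sqrt d)$ with probability $1-o(1)$. Then $T=KA/d$ is feasible and gives $\bar\vartheta_K(G)\ge qK\ge1/\varepsilon$. ∎

### 3.2 Arbitrary Measurements

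Let $S=L^\perp$ and $\tau=m/d$. We would like to subtract from $uu^T$ its projection onto $S$. That projection can have large operator norm when the measurements concentrate on a few directions, so we first rescale. The next two lemmas are proved in Appendix D.

**Lemma 3.2.** *There is a matrix $0\prec\Gamma\preceq I$ with $\mathrm{tr}\,\Gamma^{-2}\le2d$ such that an orthonormal basis $(O_i)$ of $\Gamma S\Gamma$ satisfies $\sum_iO_i^2=\tau(\Gamma^{-2}-I)$.*

**Lemma 3.3.** *Let $F_i$ be symmetric $d\times d$ matrices with $\sum_iF_i^2\preceq\tau I$, where $\tau\ge d^{2/3}$. Suppose that $\mathcal F(M)=\sum_i\langle F_i,M\rangle F_i$ is a contraction in Frobenius norm. Then $\mathbf E\|\mathcal F(gg^T)\|\le C_*\tau$ for a standard Gaussian $g$, where $C_*\ge1$ is an absolute constant.*

*Proof of Theorem 1.5.* Put $F_i=\Gamma O_i\Gamma$. Then
$$\sum_iF_i^2\preceq\Gamma\Big(\sum_iO_i^2\Big)\Gamma=\tau(I-\Gamma^2)\preceq\tau I.$$
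If $\Pi$ is the orthogonal projection onto $\Gamma S\Gamma$, then $\mathcal F(M)=\Gamma\,\Pi(\Gamma M\Gamma)\,\Gamma$ is a contraction. Also $\tau\ge d^{5/6}$, so Lemma 3.3 applies.

Let $\lambda=d^2/(10C_*m)\le K^2$ and $\theta=\lambda/5$. We may assume $\theta\ge1$. Define
$$\mathcal T(M)=\lambda\,\Gamma\,(\mathrm{Id}-\Pi)(\Gamma M\Gamma)\,\Gamma,\qquad V=\sqrt\lambda\,\Gamma^2.$$
Both obey the norm bounds of Proposition 3.1. The map $\mathcal T$ takes values in $L$, because for $A\in S$,
$$\langle A,\mathcal T(M)\rangle=\lambda\langle\Gamma A\Gamma,(\mathrm{Id}-\Pi)(\Gamma M\Gamma)\rangle=0.$$

Take $g$ Gaussian. We have
$$I+T_u=v_uv_u^T+I-\lambda\mathcal F(uu^T).$$
By Lemma 3.3 and Markov's inequality, $\lambda\|\mathcal F(uu^T)\|\le1$ with probability at least $0.9$.

Jensen's inequality and $\mathrm{tr}\,\Gamma^{-2}\le2d$ give $\mathrm{tr}\,\Gamma^4\ge d/4$. Both $\|\Gamma^2u\|^2$ and $\|u\|^2$ have variance at most $2/d$. Hence $1/5\le\|\Gamma^2u\|^2\le\|u\|^2\le1.1$ with probability $1-o(1)$.

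On these events, $\theta\le\|v_u\|^2\le5.5\theta$ and $v_uv_u^T\preceq I+T_u\preceq(5.5\theta+2)I$. So $u$ is good, and Proposition 3.1 applies with $\theta=\Omega(d^2/m)$. ∎

## A Proof of Proposition 2.1

Let $(X_i,\xi_i)$ be the clean covariates and noises. With probability $0.99$,
$$\Big\|\frac1n\sum_iX_iX_i^T-\Sigma\Big\|\le\frac\eta2\qquad\text{and}\qquad\Big\|\frac1n\sum_ia_iX_iX_i^T\Big\|\le\frac\eta2\tag{1}$$
for all $a\in[0,1]^n$ with $\sum_ia_i\le2\varepsilon n$. The first bound is standard. For the second, a $k\times d$ standard Gaussian matrix has norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$. Take a union bound over the subsets of size $k=\lceil2\varepsilon n\rceil$, and use convexity.

**Part (i).** By (1), the matrix $\Sigma$ and the indicator of the unreplaced samples form a feasible solution. Now take any solution. Let $\mathcal B$ be the set of replaced indices, and let $a_i=1-w_i\mathbf1[i\notin\mathcal B]$. Then $\sum_ia_i\le2\varepsilon n$, so (1) gives $\frac1n\sum_{i\notin\mathcal B}w_ix_ix_i^T\succeq\Sigma-\eta I$. Therefore
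$$0\preceq\frac1n\sum_{i\in\mathcal B}w_ix_ix_i^T\preceq\Sigma'-\Sigma+2\eta I.\tag{2}$$

**Part (ii).** The right side of (2) is now at most $3\delta I$. Define
$$\ell(h)=\frac1n\sum_iw_i\big(|y_i-(\beta+h)\cdot x_i|-|y_i-\beta\cdot x_i|\big),$$
$$\ell_0(h)=\frac1n\sum_i\big(|\xi_i-h\cdot X_i|-|\xi_i|\big).$$
By Cauchy–Schwarz, (1) and (2),
$$|\ell(h)-\ell_0(h)|\le\frac1n\sum_{i\in\mathcal B}w_i|h\cdot x_i|+\frac1n\sum_ia_i|h\cdot X_i|\le3\sqrt{\varepsilon\delta}\,\|h\|.$$

Let $r=25\sigma\sqrt{\varepsilon\delta}$, which is at most $\sigma$ for small $\varepsilon$. For $\|h\|=r$,
$$\mathbf E\ell_0(h)=\sqrt{2/\pi}\,\big(\sqrt{\sigma^2+h^T\Sigma h}-\sigma\big)\ge\frac{r^2}{6\sigma}.$$
Symmetrization and contraction give $\mathbf E\sup_{\|h\|=r}|\ell_0(h)-\mathbf E\ell_0(h)|=O(r\sqrt{d/n})$. So with probability $0.99$, this supremum is at most $\varepsilon r\le r\sqrt{\varepsilon\delta}$.

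Then $\ell(h)\ge(25/6-4)\,r\sqrt{\varepsilon\delta}>0$ whenever $\|h\|=r$. Since $\ell$ is convex and $\ell(0)=0$, its minimizers have norm less than $r$. ∎

## B Proof of Lemma 2.2

Let $Z\succeq0$ minimize
$$\varphi(Z)=\max_iZ_{ii}+\frac B{d^2}\sum_{(i,j):\,ij\in G}|1+Z_{ij}|.$$
This is a semidefinite program. Let $\mathcal Y$ be the compact convex set of pairs $(D,Y)$ in which $D\succeq0$ is diagonal with trace 1, and $Y\in L_G$ has $|Y_{ij}|\le B/d^2$. Then
$$\varphi(Z)=\max_{(D,Y)\in\mathcal Y}\big[\mathbf1^TY\mathbf1+\langle Z,D+Y\rangle\big].$$
By Sion's minimax theorem, the minimum of $\varphi$ equals
$$\max\{\mathbf1^TY\mathbf1:(D,Y)\in\mathcal Y,\ D+Y\succeq0\}.$$

Given such a pair, put $D_1=D+I/d$ and $T_1=D_1^{-1/2}YD_1^{-1/2}$. The matrix $T_1$ is feasible for $\bar\vartheta_B(G)$. The vector $x=D_1^{1/2}\mathbf1$ has $\|x\|^2=2$ and $x^TT_1x=\mathbf1^TY\mathbf1$. So $\mathbf1^TY\mathbf1\le2(\bar\vartheta_B(G)-1)$, and hence $t:=1+\varphi(Z)\le2\bar\vartheta_B(G)$.

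Set $W_{ij}=|1+Z_{ij}|/t$ on the edges of $G$, and $W_{ij}=0$ elsewhere. Then $W_{ij}\le1$ because $|Z_{ij}|\le\max_iZ_{ii}$, and $\sum_{i,j}W_{ij}\le d^2/B$. For a unit vector $z$, the matrix $Z\circ zz^T$ is positive semidefinite. Thus
$$\begin{aligned}0&\le\langle T+\gamma I,Z\circ zz^T\rangle\\&=\gamma\sum_iZ_{ii}z_i^2+\sum_{i,j}(1+Z_{ij})T_{ij}z_iz_j-z^TTz\\&\le t\gamma+t\|W\circ T\|_F-z^TTz.\end{aligned}$$
∎

## C Proof of Proposition 3.1

### C.1 The Hard Instances

Set
$$\varepsilon_1=\varepsilon/5,\qquad\kappa=\min\{\varepsilon_1/4,\ 1/(64\theta)\},\qquad\alpha=\sqrt{\varepsilon_1\kappa/2}.$$
Fix a good $u$, and write $T=T_u$ and $v=v_u$.

**The clean law.** Let $\Sigma=I-\kappa T$ and $C_0=-\kappa T-\alpha^2vv^T$. Goodness gives $\frac78I\preceq\Sigma\preceq2I$ and $C_0\succeq-2\kappa(I+T)\succeq-I/4$. Define $Q_u$ by
$$y\sim\mathcal N(0,1),\qquad X\mid y\sim\mathcal N(\alpha yv,\ I+C_0).$$
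This is a regression model with covariance $\Sigma$, noise level $0<\sigma\le1$, and regression vector $\beta_u=\alpha\Sigma^{-1}v$. Its measurements equal those of $I$. Moreover,
$$\beta_{-u}=-\beta_u,\qquad\|\beta_u\|\ge\alpha\sqrt\theta/2>\mathrm{err}(\theta)/60.\tag{3}$$

**Cancelling the odd moments.** Given $y$, put $h=\varepsilon_1(1+y^2)$, $\rho=h/(1+h)$ and $\mu=\alpha y$. Let $\nu_y$ be the following measure divided by its total mass $1+2h$.

| Atom | $\mu$ | $-\mu/\rho$ | $2\mu/\rho$ | $0$ |
|---|---|---|---|---|
| Mass | $1$ | $(4\rho-\rho^3)/3$ | $(\rho-\rho^3)/6$ | $2h-(3\rho-\rho^3)/2$ |

All masses are nonnegative. For $\zeta\sim\nu_y$, direct substitution gives $\mathbf E\zeta=\mathbf E\zeta^3=0$ and
$$s_y:=\mathbf E\zeta^2=\frac{\mu^2(1+2/\rho-\rho)}{1+2h}\le\frac{2\mu^2}h\le\kappa.$$
Also
$$|\zeta|\le2|\mu|+2|\mu|/h\le2\alpha|y|+\alpha/\varepsilon_1\le2\alpha|y|+1.\tag{4}$$

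**Restoring the covariance.** Let $C_1=C_0-(C_0+s_yvv^T)/\varepsilon_1$. Goodness gives
$$-(C_0+s_yvv^T)\succeq\kappa(T-vv^T)\succeq-\kappa I,$$
so $C_1\succeq-I/2$. With $\phi$ the standard normal density, define $P_u$ as follows.

1. Draw $y$ from the density $R(y)=\phi(y)(1+2h)/(1+4\varepsilon_1)$.
2. Draw $\zeta\sim\nu_y$. Independently, set $C=C_1$ with probability $\varepsilon_1$, and $C=C_0$ otherwise.
3. Draw $X\sim\mathcal N(\zeta v,I+C)$.

The first atom of $\nu_y$, together with the choice $C=C_0$, shows that
$$P_u\ge\frac{1-\varepsilon_1}{1+4\varepsilon_1}Q_u\ge(1-\varepsilon)Q_u.$$
So $P_u$ is a Huber contamination of $Q_u$. Conditionally on $y$,
$$\mathbf E\zeta=\mathbf E\zeta^3=0,\qquad\mathbf E[\zeta C]=0,\qquad\mathbf E[\zeta^2vv^T+C]=0.\tag{5}$$

Both $C_0$ and $C_1$ are combinations of $T$ and $vv^T$, with coefficients in $[-1/4,1/4]$ that do not depend on $u$. Hence $C$ is the image of $uu^T$ under a linear map of norm at most $K^2/2$. For good $u$, we have $\alpha^2\|v\|^2\le1/160$ and $\|v\|^2\le2K^2$. With (4), this gives
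$$C\succeq-I/2,\qquad\|C\|_F\le K^2,\qquad\|\zeta v\|^2\le y^2/20+4K^2.\tag{6}$$

### C.2 A Single Query

Let $P_0=\mathcal N(0,I)\times R$.

**Lemma C.1.** *Fix $f:\mathbb R^{d+1}\to[0,1]$, and let $\varsigma^2=\mathrm{Var}_{P_0}f$. With probability at least $1-4^{-K}$, either $u$ is not good or*
$$|\mathbf E_{P_u}f-\mathbf E_{P_0}f|\le O(K^5/d)\,\varsigma+d^{-3}.$$

*Proof.* The $\chi^2$ divergence of $P_u$ from $P_0$ can be infinite, so we interpolate between the two laws. For good $u$, let
$$\Psi(t)=\mathbf E_{y,\zeta,C}\int f(x,y)\,\phi_{t\zeta v,\,I+t^2C}(x)\,dx,$$
where $\phi_{b,M}$ is the density of $\mathcal N(b,M)$. Then $\Psi(0)=\mathbf E_{P_0}f$ and $\Psi(1)=\mathbf E_{P_u}f$.

**Step 1: $\Psi$ is bounded on a complex domain.** Let
$$\mathcal D=\{t\in\mathbb C:|t|^2<3/2,\ \mathrm{Re}(t^2)>-1/(2K^2)\}.$$
For complex $a,b$ with $\mathrm{Re}\,a>0$, completing the square gives
$$\int_{\mathbb R}\Big|\frac{e^{-(x-b)^2/(2a)}}{\sqrt{2\pi a}}\Big|\,dx=\sqrt{\frac{|a|}{\mathrm{Re}\,a}}\,\exp\Big(\frac{(\mathrm{Im}\,b)^2}{2\,\mathrm{Re}\,a}\Big).$$
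Apply this in an eigenbasis of $C$, with $a=1+t^2\lambda$ for an eigenvalue $\lambda\in[-1/2,K^2]$. On $\mathcal D$ we have $\mathrm{Re}\,a\ge1/4$ and $|\mathrm{Im}\,a|\le3|\lambda|/2$. So the first factor is at most $(1+36\lambda^2)^{1/4}\le e^{9\lambda^2}$.

The complex density therefore has $L^1$ norm at most $\exp(9\|C\|_F^2+3\|\zeta v\|^2)$. By (6) and $\mathbf E_Re^{y^2/4}\le3$,
$$|\Psi(t)|\le3e^{21K^4}\quad\text{on }\mathcal D.\tag{7}$$
By the theorems of Fubini and Morera, $\Psi$ is holomorphic on $\mathcal D$, and its Taylor coefficients can be computed under the integral.

**Step 2: the first Taylor coefficients are small.** Let $H_k=(-1)^k\nabla^k\phi_{0,I}/\phi_{0,I}$ be the Hermite tensor, and let $f_k(y)=\mathbf E_{x\sim\mathcal N(0,I)}[f(x,y)H_k(x)]$. Parseval's identity gives $\mathbf E_y\|f_k(y)\|_F^2\le k!\,\varsigma^2$ for $k\ge1$.

Expanding the Gaussian characteristic function in $t$ shows that the coefficient of $t^k$ in $\Psi$ is
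$$a_k(u)=\mathbf E\sum_{l\le k/2}\frac{\langle f_k(y),\ (\zeta v)^{\otimes(k-2l)}\otimes C^{\otimes l}\rangle}{(k-2l)!\;l!\;2^l}.$$
By (5), $a_1=a_2=a_3=0$.

The formula defines $a_k(u)$ for all $u$, good or not. Since $v$ is linear in $u$ and $C$ is linear in $uu^T$, we have $a_k(u)=\langle U_k,u^{\otimes k}\rangle$ for a fixed tensor $U_k$. If $z$ is an independent standard normal variable, then
$$\begin{aligned}\|U_k\|_F&\le K^k\,\mathbf E\Big[\|f_k(y)\|_F\sum_{l\le k/2}\frac{|\zeta|^{k-2l}}{(k-2l)!\,l!\,2^l}\Big]\\&=\frac{K^k}{k!}\,\mathbf E\big[\|f_k(y)\|_F\,(|\zeta|+z)^k\big]\le O(K)^k\varsigma.\end{aligned}$$
The last step uses Cauchy–Schwarz and $\mathbf E(|\zeta|+z)^{2k}\le O(k)^k$, which follows from (4).

Let $u'$ be an independent copy of $u$. For $2j\le d$,
$$\mathbf E\langle u,u'\rangle^{2j}\le(2j/d)^j\,\mathbf E\|u\|^{2j}\le(4j/d)^j.$$
Set $p=\lceil K\rceil$ and $k_0=\lceil300K^6\rceil$. For $k\le k_0$,
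$$\begin{aligned}\mathbf E\,a_k^{2p}=\langle U_k^{\otimes2p},\mathbf Eu^{\otimes2pk}\rangle&\le\|U_k\|_F^{2p}\big(\mathbf E\langle u,u'\rangle^{2pk}\big)^{1/2}\\&\le\|U_k\|_F^{2p}(4pk/d)^{pk/2}.\end{aligned}$$
Let $\Lambda=\sum_{k=4}^{k_0}2^k|a_k(u)|$. Since $K^4pk_0=O(K^{11})=o(d)$,
$$\|\Lambda\|_{L^{2p}}\le\varsigma\sum_{k=4}^{k_0}\big(O(K^4pk/d)\big)^{k/4}=O(K^5/d)\,\varsigma.$$
By Markov's inequality, $\Lambda\le2\|\Lambda\|_{L^{2p}}$ except with probability $4^{-K}$.

**Step 3: the remainder is negligible.** Let $u$ be good, and put $\Psi_1(t)=\Psi(t)-\sum_{k\le k_0}a_kt^k$. This function vanishes to order greater than $k_0$ at 0. By (7), it is bounded on $\mathcal D$ by $4e^{21K^4}+\Lambda$. Define
$$\psi(\omega)=\frac{r\omega}{K\sqrt{1-r^2\omega^2}},\qquad r^2=\frac{3K^2}{2+3K^2}.$$
This maps the open unit disc into $\mathcal D$, because $\mathrm{Re}\frac w{1-w}>-\frac12$ for $|w|<1$ and $\frac{r^2}{1-r^2}=\frac32K^2$. Also $\psi(0)=0$, and $\psi(\omega_1)=1$ for
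$$\omega_1=\sqrt{\frac{2+3K^2}{3+3K^2}}\le e^{-1/(12K^2)}.$$
The maximum principle applied to $\Psi_1(\psi(\omega))/\omega^{k_0}$ gives
$$|\Psi_1(1)|\le(4e^{21K^4}+\Lambda)\,e^{-25K^4}.$$
Therefore $|\Psi(1)-\Psi(0)|\le2\Lambda+d^{-3}$ for large $d$. ∎

### C.3 Completing the Proof

Let $n=d^2/K^{11}$, $p_0=\mathbf E_{P_0}f$, $p_u=\mathbf E_{P_u}f$ and $\Delta=|p_u-p_0|$. We have
$$\varsigma^2\le p_0(1-p_0)\le p_u(1-p_u)+\Delta.$$
Since $K^5/d=o(n^{-1/2})$ and $d^{-3}=o(1/n)$, the bound of Lemma C.1 implies
$$\Delta=o\big(\sqrt{p_u(1-p_u)/n}+1/n\big).$$
In that case $p_0$ is a valid $\mathrm{VSTAT}(n)$ answer for $P_u$.

Draw $u$ conditioned on being good, and let the oracle answer $p_0$ whenever this is valid. Fix the algorithm's random bits. Consider its first $2^K$ queries when it receives the measurements of $I$ and every answer is $p_0$. These queries do not depend on $u$. By Lemma C.1, all of the answers are valid except with probability $2\cdot2^K\cdot4^{-K}=o(1)$.

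Outside this event, the output is a fixed vector. The conditional law of $u$ is symmetric. By (3), a fixed vector is within $\mathrm{err}(\theta)/60$ of at most one of $\beta_u$ and $\beta_{-u}$. Since $\sigma\le1$, the algorithm succeeds with probability at most $1/2+o(1)<2/3$. ∎

## D Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Let $(A_i)$ be an orthonormal basis of $S$. For $P\succ0$, define
$$\Phi(P)=\tfrac12\log\det\big[\mathrm{tr}(A_iPA_jP)\big]_{i,j}+\tau\big(\mathrm{tr}P^{-1}+\log\det P\big).$$
The bracketed matrix is the Gram matrix of the $P^{1/2}A_iP^{1/2}$, so it is at least $\lambda_{\min}(P)^2I$. In terms of the eigenvalues $p_j$ of $P$,
$$\Phi(P)\ge\sum_j\big[\tau/p_j+\tau\log p_j+m\min\{0,\log p_j\}\big].$$
Each summand is bounded below and tends to infinity as $p_j\to0$ or $p_j\to\infty$. So $\Phi$ has a minimizer $P=\Gamma^2$.

A change of basis of $S$ only adds a constant to $\Phi$. We may therefore take $A_i=\Gamma^{-1}O_i\Gamma^{-1}$. For symmetric $M$, the derivative of $\Phi(\Gamma(I+tM)\Gamma)$ at $t=0$ is then
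$$\Big\langle M,\ \sum_iO_i^2-\tau\Gamma^{-2}+\tau I\Big\rangle.$$
This vanishes for all $M$, which gives the claimed identity. Since $\sum_iO_i^2\succeq0$, we get $\Gamma\preceq I$. Taking traces gives $\mathrm{tr}\,\Gamma^{-2}=d+(\dim S)/\tau\le2d$. ∎

For Lemma 3.3 we use the following inequality.

**Fact D.1** ([BBvH23, Corollary 2.2, Lemma 2.5 and Remark 2.6]). *Let $M_a$ be real matrices whose dimensions are at most $N$, where $N\ge2$. Let $g_a$ be independent standard normal variables. Then $\mathbf E\|\sum_ag_aM_a\|=O(\mathsf s+\mathsf v\log^{3/2}N)$, where*
$$\mathsf s^2=\max\Big\{\Big\|\sum_aM_a^TM_a\Big\|,\Big\|\sum_aM_aM_a^T\Big\|\Big\},\qquad\mathsf v=\sup_{\|x\|=1}\Big\|\sum_ax_aM_a\Big\|_F.$$

*Proof of Lemma 3.3.* The mean of $\mathcal F(gg^T)$ is $\mathcal F(I)$, which has norm at most $\sqrt d\le\tau$. Let $h$ be an independent copy of $g$. By Jensen's inequality and the rotation $(g,h)\mapsto(g+h,g-h)/\sqrt2$,
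$$\mathbf E\|\mathcal F(gg^T-I)\|\le\mathbf E\|\mathcal F(gg^T-hh^T)\|=2\,\mathbf E\|\mathcal F(gh^T)\|.$$

Fix $g$ and apply Fact D.1 to $\sum_bh_b\mathcal F(ge_b^T)$. Here $\mathsf v\le\|g\|$. Also $\mathsf s=\|Y(g)\|$, where $Y(g)$ is the $d^2\times d$ matrix
$$Y(g)=\sum_be_b\otimes\mathcal F(ge_b^T)=\sum_i(F_ig)\otimes F_i.$$

Next apply Fact D.1 to $Y(g)=\sum_ag_aY(e_a)$. Here $\mathsf v\le\sqrt d$. Since $\mathcal F$ is a contraction, the Gram matrix of the $F_i$ is at most $I$. Thus
$$\sum_aY(e_a)^TY(e_a)=\sum_{i,j}\langle F_i,F_j\rangle F_iF_j\preceq\sum_iF_i^2\preceq\tau I.$$
Using $\pm F_i\otimes F_i\preceq\frac12(F_i^2\otimes I+I\otimes F_i^2)$, we also get
$$\sum_aY(e_a)Y(e_a)^T=\Big(\sum_iF_i\otimes F_i\Big)^2\preceq\tau^2I.$$
So $\mathsf s\le\tau$. Combining the two applications gives
$$\mathbf E\|\mathcal F(gh^T)\|=O(\tau+\sqrt d\log^{3/2}d)=O(\tau).$$
∎
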